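# Convex Reformulations of Linear Programs with Several Multiplicative Constraints Must Be Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programs with multiplicative constraints are usually solved by dividing the feasible set. We ask whether one small convex program, chosen independently of the objective and free to use auxiliary variables, can serve instead. We exhibit a single system of linear constraints and multiplicative equations for which every semidefinite program approximating the convex hull of the feasible set within $\epsilon$ has size $\epsilon^{-\Omega(1)}$. Thus a fixed convex semialgebraic set can require size exponential in the number of digits of accuracy. For linear programs, such a bound holds already for the three products of two variables, and for the $3\times3$ positive semidefinite matrices of trace one. The method also shows that $p$ multiplicative inequalities can force size $2^{\Omega(p)}$ on exact semidefinite descriptions. The example is the correlation polytope.

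**Key words:** Global optimization, linear multiplicative constraint, extended formulation, semidefinite programming, $\epsilon$-approximation.

## 1. Introduction

Much of deterministic global optimization rests on the principle that nonconvexity confined to a few dimensions is manageable [15]. Kuno-Konno-Irie [16] apply this principle to linear programs with $p$ constraints on products of two affine functions. They pass to a master problem in $2p$ dimensions and approximate its feasible set by unions of polytopes. They divide as well as cut, because cutting planes alone cannot follow a nonconvex set. In their experiments the work grows quickly with $p$ and slowly with the accuracy.

Is the division really necessary? A linear objective sees only the convex hull of the feasible set, and auxiliary variables can shorten the description of a convex set enormously. Ben-Tal-Nemirovski [3] approximate a disk within $\epsilon$ by the projection of a polyhedron with $O(\log(1/\epsilon))$ facets. With binary variables, any fixed number of bounded products can be approximated at the same cost (see e.g. [2]). One may therefore hope that a fixed system of multiplicative constraints always has a linear, or at least a semidefinite, relaxation of size polynomial in $\log(1/\epsilon)$.

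The earlier negative results known to us do not exclude this. Scheiderer [21] disproved the Helton-Nie conjecture by finding convex semialgebraic sets with no *exact* semidefinite description. Fawzi [7] showed that the $3\times 3$ semidefinite cone has no *exact* second-order cone description. The lower bounds of [8, 9, 18, 20] require the dimension to grow. Those for low-dimensional polytopes [4, 10, 17] come from counting or genericity, and do not apply to a fixed semialgebraic set. Degree bounds such as [1] concern one particular hierarchy of relaxations. On the positive side, efficient optimization over a polytope with vertices of short encoding can be expressed by the difference of two small linear programs [23].

In this article we show that the hope fails. We prove three unconditional lower bounds, all for formulations that do not depend on the objective.

- Our main result (Theorem 3.4) gives one instance with multiplicative *equations* whose semidefinite $\epsilon$-relaxations all have size $\epsilon^{-\Omega(1)}$. For this instance, no semidefinite program is more than polynomially smaller than a plain grid.
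- For linear relaxations, the products $u^2,uv,v^2$ already force size $\Omega(\epsilon^{-1/6})$ (Theorem 3.6). So the theorem of [3] does not extend to the $3\times3$ semidefinite cone.
- An instance with $p$ multiplicative *inequalities* needs semidefinite size $2^{\Omega(p)}$ if the description is exact or has error at most $2^{-p/8}$ (Theorem 4.1). Its convex hull is the correlation polytope, for which Lee-Raghavendra-Steurer [18] proved the bound $2^{\Omega(p^{2/13})}$.

The proofs share one idea. A small formulation factors the slacks of valid inequalities through matrix-valued functions, which may oscillate at every scale. We average one factor over the affine subspaces through a point. The average is smooth, and hence close to a matrix polynomial of low degree. The minors of that polynomial have degree only linear in the size of the formulation, and this limits how much the formulation can describe.

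Several ingredients are borrowed. The local sum-of-squares obstruction is Scheiderer's [21]. Replacing a factor by one of low degree is the strategy of [18], where it is done by a different method. The half-integer obstruction in Section 4 goes back to Grigoriev [12] and is also used in [18]. The smoothing estimate is a form of the classical one for the Radon transform [19]. A related property of low-dimensional inner products appears in communication complexity [13].

Section 2 states the problem and converts formulations into factorizations. Section 3 treats the dependence on $\epsilon$, and Section 4 the dependence on $p$. Section 5 discusses what remains open.

## 2. Formulations and Their Factorizations

Let $X$ be a polytope and let $g_{1j},g_{2j}$ be affine functions that are nonnegative on $X$. The problem studied in [16] is

$$[\mathrm P]\quad\left|\begin{array}{ll}\text{minimize}& c^{\mathrm T}x\\ \text{subject to}& x\in X,\quad g_{1j}(x)\,g_{2j}(x)\le 1,\quad j=1,\dots,p.\end{array}\right.$$

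We write [E] for the same problem with the equations $g_{1j}(x)g_{2j}(x)=1$ in place of the inequalities.

A *semidefinite formulation of size $r$* of a set $R$ is a description

$$R=\{y\mid \exists\eta:\ (y,\eta)\in\mathcal L,\ \ \mathcal A(y,\eta)\succeq0\},\tag{2.1}$$

where $\mathcal L$ is an affine subspace and $\mathcal A$ is an affine map into the real symmetric matrices of order $r\ge1$. The coefficients are arbitrary real numbers, and auxiliary variables and equations are not counted. The formulation is *linear* if $\mathcal A$ is diagonal; then $r$ is the number of inequalities. We call $R$ an *$\epsilon$-relaxation* of a convex set $K$ if $K\subseteq R$ and every point of $R$ is within distance $\epsilon$ of $K$.

Throughout, $0<\epsilon\le1$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line unless they carry a subscript. For $A\succeq0$ and symmetric $E$ we use the inequalities $\|A\|\le\operatorname{tr}A$ and $|\operatorname{tr}AE|\le\|E\|\operatorname{tr}A$.

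Let $m(x)$ be the vector of all nonconstant monomials of degree at most $D$ in $x\in\mathbb R^n$, and put

$$K_{n,D}=\operatorname{conv}\{m(x)\mid x\in[0,1]^n\}.\tag{2.2}$$

This set is compact and semialgebraic.

**Lemma 2.1.** *For all $n$ and $D$, the set $K_{n,D}$ is a coordinate projection of the convex hull of the feasible set of an instance of [E].*

*Proof:* Let $a$ be an affine expression with values in $[1,3]$. Add variables $0\le b'\le b\le1$ and $0\le h\le12$, with the constraints

$$ab=1,\qquad(a+1)b'=1,\qquad(b-b')h=1.$$

These have a unique solution, in which $h-a=a^2$. For $y,y'\in[0,1]$ we have

$$2yy'=(1+y+y')^2-(1+y)^2-(1+y')^2+1.$$

So nine multiplicative equations and one linear equation force a new variable to equal $yy'$. Now build the monomials one at a time. □

The next lemma is the factorization theorem of Yannakakis [22] in its semidefinite form [9, 11]. We include a proof because we need measurable factors.

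**Lemma 2.2.** *Let $R\ne\emptyset$ have a semidefinite formulation of size $r$. There are Borel maps $A$ and $B$ into the positive semidefinite matrices of order $r+1$ such that*

$$\ell(y)=\operatorname{tr}A(y)B(\ell)$$

*for every $y\in R$ and every affine function $\ell$ that is nonnegative on $R$. If the formulation is linear, $A$ and $B$ can be taken diagonal.*

*Proof:* Let $Z$ be the set of feasible pairs $(y,\eta)$, and let $\zeta$ be a point of its relative interior. The kernel of $\mathcal A(\zeta)$ is annihilated by $\mathcal A$ at every point of $Z$, hence on the affine hull of $Z$. Replace $\mathcal L$ by this hull and restrict the matrices to the orthogonal complement of the kernel. The set $Z$ is unchanged, and now $\mathcal A(\zeta)\succ0$.

By strong duality, for each $\ell$ there are $B'\succeq0$ and $\lambda\ge0$ with $\ell(y)=\operatorname{tr}\mathcal A(y,\eta)B'+\lambda$ on $\mathcal L$. Choose $(B',\lambda)$ of least norm, and for each $y$ choose the feasible $\eta$ of least norm. These choices are unique and semialgebraic, hence Borel. Put $A=\operatorname{diag}(\mathcal A(y,\eta),1)$ and $B=\operatorname{diag}(B',\lambda)$, padding with zeros if needed. In the linear case $A$ is diagonal, and $B$ can be replaced by its diagonal. □

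We also need a rescaling of the kind introduced by Briët-Dadush-Pokutta [4].

**Lemma 2.3.** *Let $A(x)$ and $B(y)$ be families of positive semidefinite matrices of order $r$. Suppose that $\operatorname{tr}A(x)B(y)$ is at most $\mu$ and not identically zero. After applying a fixed linear map to each family, preserving these traces and positive semidefiniteness, we may assume*

$$\operatorname{tr}A(x)\le r,\qquad\operatorname{tr}B(y)\le\mu\qquad\text{for all }x,y.\tag{2.3}$$

*Proof:* If the ranges of one family span a proper subspace, compress both families to that subspace. This preserves the traces of the products. Repeat until the ranges of each family span the whole space. Then a finite sum of the $B(y)$ is positive definite, so the $A(x)$ are bounded.

Let $A_0$ maximize the determinant over the closed convex hull of the $A(x)$. It is positive definite. Replace $A$ by $A_0^{-1/2}AA_0^{-1/2}$ and $B$ by $A_0^{1/2}BA_0^{1/2}$, so that $A_0=I$. Since $I$ lies in the closed convex hull, $\operatorname{tr}B(y)\le\mu$. Differentiating the determinant at $I$ in the direction $A(x)-I$ gives $\operatorname{tr}A(x)\le\operatorname{tr}I\le r$. Pad with zeros to restore the order. □

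## 3. Lower Bound in Terms of the Tolerance

Our valid inequalities come from the Choi-Lam form [5]:

$$q(z)=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4.\tag{3.1}$$

It is nonnegative by the inequality of arithmetic and geometric means, but it is not a sum of squares of quadratic forms. Indeed, such forms could not contain $z_i^2$ for $i\le3$. They then could not contain $z_iz_4$ for $i\le3$, so their squares could not produce $z_1z_2z_3z_4$.

We will use the inequalities $q(v-Su-t)\ge0$ in the variables $(u,v)$, with the matrix $S$ and the vector $t$ as parameters.

### 3.1. Smoothing by Averaging

Write $\widehat H(\omega)=\int H(w)e^{-2\pi i\omega^{\mathrm T}w}\,dw$.

**Lemma 3.1.** *Let $B(S,t)$ be a bounded Borel matrix-valued function on $[0,1]^{k\times d}\times\mathbb R^k$ that vanishes for $t$ outside a bounded set. For $u\in[0,1]^d$ and $w\in\mathbb R^k$, put*

$$H_u(w)=\int_{[0,1]^{k\times d}}B(S,w-Su)\,dS.\tag{3.2}$$

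*Then*

$$\int_{[0,1]^d}\int_{\mathbb R^k}\max\{1,\|\omega\|_\infty\}^d\,\|\widehat H_u(\omega)\|^2\,d\omega\,du\le\iint\|B(S,t)\|^2\,dt\,dS.\tag{3.3}$$

*Proof:* It suffices to treat one matrix entry. With $\widehat B$ denoting the transform in $t$,

$$\widehat H_u(\omega)=\int\widehat B(S,\omega)\,e^{-2\pi i\omega^{\mathrm T}Su}\,dS.$$

Fix $\omega\ne0$, choose $j$ with $|\omega_j|=\|\omega\|_\infty$, and let $s$ be the $j$th row of $S$. Fix the other rows. Up to a factor of modulus one, the integral over $s$ is the Fourier transform of $s\mapsto\widehat B(S,\omega)$, extended by zero outside $[0,1]^d$, at the point $\omega_ju$. By Plancherel's theorem, its squared modulus integrates over $u\in\mathbb R^d$ to $|\omega_j|^{-d}\int|\widehat B|^2ds$. The Cauchy-Schwarz inequality in the other rows now gives

$$\int_{[0,1]^d}|\widehat H_u(\omega)|^2\,du\le\|\omega\|_\infty^{-d}\int|\widehat B(S,\omega)|^2\,dS.$$

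The same bound holds with $1$ in place of $\|\omega\|_\infty^{-d}$, by the Cauchy-Schwarz inequality in all of $S$. Multiply by the weight in (3.3), integrate over $\omega$, and apply Plancherel's theorem in $t$. □

### 3.2. Square Roots of Matrix Polynomials

A positive definite matrix polynomial may have extremely small eigenvalues. Nevertheless, at some point it has a square root whose derivatives are polynomially bounded.

**Lemma 3.2.** *Let $Q$ be a symmetric matrix of order $r$ whose entries are real polynomials of degree at most $12$ in four variables. Suppose $Q\succ0$ on $[0,\rho]^4$, where $\rho>0$. Then there are a point $v\in[0,\rho]^4$ and a real analytic matrix function $L$ near $v$ such that $Q=LL^{\mathrm T}$ and*

$$\|\partial^\alpha L(v)\|\le C\,(r^4/\rho)^{|\alpha|}\sqrt{\operatorname{tr}Q(v)},\qquad|\alpha|\le4.\tag{3.4}$$

*Proof:* For $i\ge j$, let $\Delta_{ij}$ be the minor of $Q$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Put $\Delta_{00}=1$. These polynomials have degree at most $12r$. The Cholesky factor $L$ of $Q$ is lower triangular, with

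$$L_{ij}=\Delta_{ij}\,\Delta_{jj}^{-1/2}\,\Delta_{j-1,j-1}^{-1/2},\qquad i\ge j.\tag{3.5}$$

Let $g$ be a univariate polynomial of degree at most $n$, and let $\lambda>0$. If $g\ne0$, then $g'(x)/g(x)$ is the sum of $1/(x-\zeta)$ over the complex roots $\zeta$ of $g$. Hence $|g'(x)|>\lambda|g(x)|$ is possible only within distance $n/\lambda$ of a root. The set of such real $x$ has length at most $2n^2/\lambda$, and it is empty if $g=0$.

By Fubini's theorem, if $g$ has four variables and degree at most $12r$, then $|\partial_lg|>\lambda|g|$ holds on at most a fraction $288r^2/(\lambda\rho)$ of the cube. Apply this to the four directions $l$ and to the at most $35r^2$ polynomials $g=\partial^\beta\Delta_{ij}$ with $|\beta|\le3$. For $\lambda=10^5r^4/\rho$ the fractions add up to less than one. At a point $v$ outside all the exceptional sets,

$$|\partial^\alpha\Delta_{ij}(v)|\le\lambda^{|\alpha|}|\Delta_{ij}(v)|,\qquad|\alpha|\le4.$$

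For a positive function $\Delta$, the derivative $\partial^\alpha(\Delta^{-1/2})$ equals $\Delta^{-1/2}$ times a fixed linear combination of products $\prod_l(\partial^{\beta_l}\Delta/\Delta)$ with $\sum_l\beta_l=\alpha$. So (3.5) and Leibniz's rule give $|\partial^\alpha L_{ij}(v)|\le C\lambda^{|\alpha|}|L_{ij}(v)|$. Since $\|L\|^2=\operatorname{tr}Q$, we obtain (3.4). □

Next we make the local obstruction of [21] quantitative.

**Lemma 3.3.** *Let $F$ be an analytic map from a neighborhood of $0\in\mathbb R^4$ into a Euclidean space, with $\|F(z)\|^2=q(z)+e$ for a constant $e$. Let $F_j$ be its homogeneous Taylor term of degree $j$, and put $a_j=\max_{\|z\|\le1}\|F_j(z)\|$. If $a_3\le\Gamma$ and $a_4\le\Gamma^2$ for some $\Gamma>0$, then $e\ge\kappa\Gamma^{-4}$.*

*Proof:* Comparing the terms of degrees $0$, $2$ and $4$ gives

$$e=a_0^2,\qquad\|F_1\|^2=-2\langle F_0,F_2\rangle,\qquad q=\|F_2\|^2+2\langle F_1,F_3\rangle+2\langle F_0,F_4\rangle.$$

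Put $\sigma=a_0\Gamma^2$. We must bound $\sigma$ below by an absolute constant, so we may assume $\sigma\le1$. The second identity gives $a_1^2\le2a_0a_2$, and hence $a_1a_3\le\sqrt{2\sigma a_2}$. Also $a_0a_4\le\sigma$. On the unit ball we therefore have

$$\bigl|\,q-\|F_2\|^2\bigr|\le2\sqrt{2\sigma a_2}+2\sigma.\tag{3.6}$$

In particular $a_2^2\le C+2\sqrt{2a_2}$. So $a_2\le C$, and the right side of (3.6) is at most $C\sqrt\sigma$.

The form $\|F_2\|^2$ is a sum of squares of quadratic forms. Such sums make up a closed cone, because a bounded set of them has bounded Gram matrices. This cone does not contain $q$. Hence $C\sqrt\sigma$ is at least the positive distance from $q$ to the cone. □

### 3.3. Main Theorem

**Theorem 3.4.** *Every semidefinite formulation of an $\epsilon$-relaxation of $K_{35,4}$ has size at least $\kappa\,\epsilon^{-1/662}$. The same bound holds for the convex hull of the feasible set of one fixed instance of [E].*

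*Proof:* A coordinate projection of an $\epsilon$-relaxation is an $\epsilon$-relaxation of the projection, with a formulation of the same size. By Lemma 2.1, it suffices to prove the first assertion. Let $R$ be an $\epsilon$-relaxation of $K_{35,4}$ with a formulation of size $r-1$.

*Step 1: factorization.* Write $x=(u,v)\in[0,1]^{31}\times[0,1]^4$. Let $S\in[0,1]^{4\times31}$ and $t\in[-31,1]^4$. The polynomial $q(v-Su-t)$ is nonnegative, has degree four, and has bounded coefficients. So it equals $\ell_{S,t}(m(x))$ for an affine function $\ell_{S,t}$ that is nonnegative on $K_{35,4}$ and whose gradient has norm at most $C_0$. Then $\ell_{S,t}+C_0\epsilon\ge0$ on $R$.

Lemmas 2.2 and 2.3 give Borel families of positive semidefinite matrices of order $r$ with

$$\operatorname{tr}A(u,v)B(S,t)=q(v-Su-t)+C_0\epsilon,\qquad\operatorname{tr}A\le r,\qquad\operatorname{tr}B\le C.\tag{3.7}$$

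Set $B(S,t)=0$ for $t\notin[-31,1]^4$.

*Step 2: averaging.* Define $H_u$ by (3.2), with $k=4$ and $d=31$. It is positive semidefinite and has trace at most $C$. If $w\in[0,1]^4$, then $w-Su\in[-31,1]^4$ for every $S$. So (3.7) yields

$$\operatorname{tr}A(u,v)H_u(w)=q(v-w)+C_0\epsilon,\qquad v,w\in[0,1]^4.\tag{3.8}$$

By Lemma 3.1 we can fix $u$ so that $\int\max\{1,\|\omega\|_\infty\}^{31}\|\widehat H_u\|^2d\omega\le C$. The function $\max\{1,\|\omega\|_\infty\}^{-5}$ is integrable on $\mathbb R^4$. The Cauchy-Schwarz inequality therefore gives

$$\int\max\{1,\|\omega\|_\infty\}^{13}\,\|\widehat H_u(\omega)\|\,d\omega\le C.$$

By Fourier inversion, $H_u$ agrees almost everywhere with a function $H$ whose derivatives up to order $13$ are continuous and have norm at most $C$. This bound does not depend on $r$ or $\epsilon$. By continuity, $H$ is positive semidefinite, has trace at most $C$, and satisfies (3.8) for all $v,w\in[0,1]^4$.

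*Step 3: passage to a polynomial.* Let $0<\rho\le1/r$, and let $P$ be the Taylor polynomial of $H$ of degree $12$ at the origin. On $[0,\rho]^4$ we have $\|H-P\|\le\delta$, where $\delta=C_1\rho^{13}$. Put $Q=P+2\delta I$. On this cube

$$0\prec Q\preceq H+3\delta I,\qquad\operatorname{tr}Q\le C.$$

The right side of (3.8) is a polynomial of degree four in $w$, so it equals its own Taylor polynomial. Thus, for every $v\in[0,1]^4$ and identically in $w$,

$$\operatorname{tr}A(u,v)Q(w)=q(v-w)+e(v),\qquad e(v)=C_0\epsilon+2\delta\operatorname{tr}A(u,v).\tag{3.9}$$

*Step 4: the obstruction.* Take $v$ and $L$ from Lemma 3.2, and put $F(z)=A(u,v)^{1/2}L(v+z)$. Since $q$ is even, (3.9) says that $\|F(z)\|^2=q(z)+e(v)$. By (3.4),

$$a_j\le C\sqrt r\,(r^4/\rho)^j,\qquad j=3,4.$$

So Lemma 3.3 applies with $\Gamma=C\sqrt r\,(r^4/\rho)^3$, where we take $C\ge1$. It gives

$$C_0\epsilon+2C_1r\rho^{13}\ \ge\ e(v)\ \ge\ \kappa_1r^{-50}\rho^{12}.$$

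Choose $\rho=\min\{1,\kappa_1/(4C_1)\}\,r^{-51}$. Then the second term on the left is at most half of the right side, and we obtain $\epsilon\ge\kappa r^{-662}$. Since $r-1\ge r/2$, the theorem follows. □

**Remark.** Take the convex hull of the points $m(x)$ for $x$ in a grid of mesh $\kappa\epsilon$, and add a small cube. This is an $\epsilon$-relaxation of $K_{35,4}$ with a linear formulation of size $O(\epsilon^{-35})$. So the least semidefinite size is $\epsilon^{-\Theta(1)}$. By contrast, membership in this fixed semialgebraic set can be decided with a constant number of arithmetic operations and comparisons. □

### 3.4. An Example in Two Variables

For linear formulations the square $z^2$ is already an obstruction, and two variables suffice.

**Lemma 3.5.** *Let $a_1,\dots,a_r$ be nonnegative functions on $[0,1]^2$, and let $b_1,\dots,b_r$ be nonnegative Borel functions on $[0,1]\times[-1,1]$. If*

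$$0\le\sum_{i=1}^ra_i(u,v)\,b_i(s,t)-(v-su-t)^2\le\epsilon\tag{3.10}$$

*everywhere, then $r\ge\kappa\epsilon^{-1/6}$.*

*Proof:* Discard the terms that vanish identically, and scale the others so that $\sup a_i=1$. Then $b_i\le5$. Put $\tau=2\sqrt{r\epsilon}$. We may assume $\tau\le1/2$, since otherwise $r>1/(16\epsilon)$.

For integers $j\ge0$, let $E_{ij}=\{(s,t)\mid2^j\epsilon\le b_i(s,t)<2^{j+1}\epsilon\}$. For each $i$, at most $J=1+\log_2(5/\epsilon)$ of these sets are nonempty. Let $H^{ij}_u$ be the average (3.2) of the indicator of $E_{ij}$, with $k=d=1$.

Fix $u\in[0,1]$ and $v\in[\tau,1]$. For any $s\in[0,1]$, the sum in (3.10) is at least $\tau^2=4r\epsilon$ at the point $y=(s,v-\tau-su)$. So $a_i(u,v)b_i(y)\ge4\epsilon$ for some $i$. Then $y\in E_{ij}$ for some $j$, and $a_i(u,v)b_i>2\epsilon$ throughout this $E_{ij}$. By (3.10), this set contains no point of the form $(s',v-s'u)$, and so $H^{ij}_u(v)=0$. Since such sets cover all the points $y$,

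$$\sum_{i,j}\bigl|H^{ij}_u(v-\tau)-H^{ij}_u(v)\bigr|\ge1.\tag{3.11}$$

We have $|e^{2\pi i\omega\tau}-1|^2\le4\pi\tau|\omega|$, and $E_{ij}$ has area at most $2$. Plancherel's theorem and Lemma 3.1 give

$$\int_0^1\!\!\int_{\mathbb R}\bigl|H^{ij}_u(v-\tau)-H^{ij}_u(v)\bigr|^2\,dv\,du\le8\pi\tau.$$

Integrating (3.11) and using the Cauchy-Schwarz inequality, we get $1/2\le rJ\sqrt{8\pi\tau}$. Hence $r\ge\kappa\epsilon^{-1/5}J^{-4/5}$, which implies the claim. □

This lemma also bears on the master problem of [16]. For $p=2$ its objective has the form

$$f(\xi)=\min\{c^{\mathrm T}x\mid x\in X,\ g_i(x)\le\xi_i,\ i=1,\dots,4\},\tag{3.12}$$

with affine functions $g_i$. By [16, Lemma 2.1], $f$ is convex and nonincreasing. So is the function

$$\varphi(\xi)=\max_{0\le u,v\le1}\psi_{u,v}(\xi),$$

where

$$\psi_{u,v}(\xi)=(2-\xi_1)uv+(2-\xi_2)v+(2-\xi_3)u^2+(2-\xi_4)u-v^2.$$

Although $\varphi$ is easy to evaluate, no small linear program has a master objective close to it.

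**Theorem 3.6.** *(a) Every linear formulation of an $\epsilon$-relaxation of $K_{2,2}\subset\mathbb R^5$ has size at least $\kappa\epsilon^{-1/6}$.*

*(b) The same holds for the set of $3\times3$ positive semidefinite matrices of trace one.*

*(c) If $X$ is given by $r\ge1$ inequalities and the function (3.12) satisfies $|f-\varphi|\le\epsilon$ on $[0,4]^4$, then $r\ge\kappa\epsilon^{-1/6}$.*

*Proof:* We may assume that $\epsilon$ is small. In each case Lemma 2.2 produces (3.10), with $C\epsilon$ in place of $\epsilon$, and Lemma 3.5 applies.

(a) Use the inequalities $(v-su-t)^2+C\epsilon\ge0$, as in Step 1 above.

(b) Let $x=(u,v,1)^{\mathrm T}$ and $y=(-s,1,-t)^{\mathrm T}$. The inequality $y^{\mathrm T}Yy+3\epsilon\ge0$ is valid for all matrices $Y$ in the relaxation. Evaluate it at $Y=xx^{\mathrm T}/\|x\|^2$ and multiply by $\|x\|^2\le3$.

(c) The set $R=\{(\xi,\zeta)\mid\xi\in[0,4]^4,\ \zeta\ge f(\xi)\}$ has a linear formulation of size $r+13$. The inequalities $\zeta+\epsilon-\psi_{u,v}(\xi)\ge0$ are valid on it. At the point $\xi=(2-2s,\,2-2t,\,2+s^2,\,2+2st)$ of $[0,4]^4$ we have

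$$\psi_{u,v}(\xi)=t^2-(v-su-t)^2.$$

Hence $(\xi,t^2+\epsilon)\in R$, and the slack at this point is $(v-su-t)^2+2\epsilon$. □

The two theorems also give explicit polytopes of fixed dimension with no compact formulation.

**Corollary 3.7.** *The polytope $\operatorname{conv}\{m(x)\mid x\in\{0,1,\dots,N\}^n\}$ requires linear formulations of size $\kappa N^{1/6}$ when $(n,D)=(2,2)$, and semidefinite formulations of size $\kappa N^{1/662}$ when $(n,D)=(35,4)$.*

*Proof:* Rescale the coordinates so that $m(x)$ becomes $m(x/N)$, and add a cube of side $C/N$ centered at the origin. This costs a constant number of inequalities and gives an $O(1/N)$-relaxation of $K_{n,D}$. □

## 4. Lower Bound in Terms of the Number of Constraints

We now let $p$ grow and return to the inequality form [P]. Consider the constraints

$$\left|\begin{array}{ll}0\le x_j\le1,\quad(1+x_j)(1-x_j/2)\le1,&j=1,\dots,p\\ \max\{0,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\},&1\le i<j\le p.\end{array}\right.\tag{4.1}$$

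The multiplicative constraints force $x\in\{0,1\}^p$, and then $y_{ij}=x_ix_j$. The convex hull of the feasible set is the correlation polytope $\mathrm{COR}(p)$. It is linearly isomorphic to the cut polytope on $p+1$ nodes [6], and listing its vertices gives a linear formulation of size $2^p$.

We apply our method to the hypermetric inequalities [6], using exponentially large weights.

**Theorem 4.1.** *For all sufficiently large $p$, every semidefinite formulation of $\mathrm{COR}(p)$, or of a $2^{-p/8}$-relaxation of it, has size at least $2^{p/19}$.*

*Proof:* Let the formulation have size $r-1$. Put

$$k=\lfloor p/18\rfloor,\qquad d=17k,\qquad N=2^k,\qquad\Lambda=(d+2)N.$$

*Step 1: factorization.* Let $u\in\{0,1\}^d$ consist of the first $d$ coordinates of $x$. Let $v\in\{1,\dots,N\}$ be one plus the integer encoded by the next $k$ coordinates. For $s\in\{1,\dots,N\}^d$ and $t\in T=\{-dN,\dots,N\}$, the number $z=v-s^{\mathrm T}u-t$ is an integer. Hence $z(z-1)\ge0$.

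On the feasible set of (4.1), $z(z-1)$ is an affine function of $(x,y)$ whose gradient has norm at most $p^{O(1)}N^2$. Since $N^2\le2^{p/9}$, this function is at least $-1/8$ on the relaxation when $p$ is large. We evaluate it at points whose unused coordinates are zero. Lemmas 2.2 and 2.3 give positive semidefinite matrices of order $r$ with

$$\operatorname{tr}A(u,v)B(s,t)=z(z-1)+\tfrac18,\qquad\operatorname{tr}A\le r,\qquad\operatorname{tr}B\le\Lambda^2.$$

Set $B(s,t)=0$ for integers $t\notin T$, and note that $|T|\le\Lambda$.

*Step 2: averaging.* For $w\in\mathbb Z$, let $H_u(w)=\mathbb E_sB(s,w-s^{\mathrm T}u)$, with $s$ uniformly distributed. Then $H_u(w)\succeq0$ and

$$\operatorname{tr}A(u,v)H_u(w)=(v-w)(v-w-1)+\tfrac18,\qquad w=0,\dots,N.\tag{4.2}$$

Taking Fourier series in $w$ and $t$, we have for $|\theta|\le1/2$

$$\widehat H_u(\theta)=\mathbb E_s\,\widehat B(s,\theta)\,e^{-2\pi i\theta s^{\mathrm T}u}.$$

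Put $\gamma=\mathbb E\,e^{2\pi i\theta s_1}$. The Gram matrix of the $2^d$ functions $s\mapsto e^{2\pi i\theta s^{\mathrm T}u}$ is the $d$th tensor power of a $2\times2$ matrix with eigenvalues $1\pm|\gamma|$. If $|\theta|\ge1/N$, summing the geometric series gives $|\gamma|\le1/(2N|\theta|)\le1/2$. The Gram matrix then has operator norm at most $(3/2)^d$, so

$$2^{-d}\sum_u\|\widehat H_u(\theta)\|^2\le(3/4)^d\,\mathbb E_s\|\widehat B(s,\theta)\|^2.$$

By Parseval's identity, $\int\|\widehat B(s,\theta)\|^2d\theta\le\Lambda^5$. We can therefore fix $u$ such that

$$\int_{1/N\le|\theta|\le1/2}\|\widehat H_u(\theta)\|\,d\theta\le\frac\delta2,\qquad\text{where }\delta=2(3/4)^{d/2}\Lambda^{5/2}.\tag{4.3}$$

*Step 3: passage to a polynomial.* Define

$$P(w)=\int_{-1/N}^{1/N}\widehat H_u(\theta)\sum_{j=0}^d\frac{(2\pi i\theta w)^j}{j!}\,d\theta.$$

This is a real symmetric matrix polynomial of degree at most $d$. For $0\le w\le N$ and $|\theta|\le1/N$, the sum differs from $e^{2\pi i\theta w}$ by at most $(2\pi)^{d+1}/(d+1)!$. Also $\|\widehat H_u\|\le\Lambda^3$. For large $p$, Fourier inversion and (4.3) give

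$$\|H_u(w)-P(w)\|\le\frac\delta2+\frac{2\Lambda^3}{N}\cdot\frac{(2\pi)^{d+1}}{(d+1)!}\le\delta,\qquad w=0,\dots,N.$$

Thus $Q=P+2\delta I$ is positive definite at $w=0,\dots,N$. For each $v$, consider the polynomial

$$G_v(w)=\operatorname{tr}A(u,v)Q(w)-(v-w)(v-w-1)-\tfrac18.$$

It has degree at most $d$, and by (4.2) it satisfies $|G_v|\le3\delta r$ at these integers. Let $M$ be the maximum of $|G_v|$ on $[0,N]$. Markov's inequality for polynomials gives $|G_v'|\le2d^2M/N$ on this interval, so $M\le3\delta r+d^2M/N$. Since $N\ge2d^2$ for large $p$,

$$|G_v(w)|\le6\delta r\qquad\text{for all real }w\in[0,N].\tag{4.4}$$

*Step 4: the obstruction.* The polynomial $\det Q$ is nonzero and has degree at most $dr$. Suppose $dr<N$. Then one of the $N$ intervals $(v-1,v)$ contains no root of it. Since $Q$ is positive definite at the endpoints, it is positive definite on the whole interval. By (4.4),

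$$0\le\operatorname{tr}A(u,v)\,Q(v-\tfrac12)\le-\tfrac14+\tfrac18+6\delta r.$$

We conclude that $r\ge\min\{N/d,\ 1/(48\delta)\}$ in every case.

Finally, $(3/4)^{17/2}<2^{-7/2}$, so $\delta\le2(d+2)^{5/2}/N$. Hence

$$r\ge\frac{2^{\lfloor p/18\rfloor}}{96(d+2)^{5/2}},$$

which exceeds $2^{p/19}+1$ for large $p$. □

## 5. Concluding Remark

Dividing the feasible set can cost a power of $1/\epsilon$ for a fixed system, and exponentially much in the number of multiplicative constraints. Theorems 3.4 and 4.1 show that a semidefinite reformulation valid for all objectives cannot in general avoid either cost. They are bounds on the size of formulations. They do not bound the running time of methods that adapt to the objective, such as the algorithm of [16].

We have not optimized the exponents or the number $35$ of variables. Three questions remain open here. First, our bounds treat $\epsilon$ and $p$ separately, and we do not prove a joint bound $\epsilon^{-\Omega(p)}$. Second, Theorem 3.4 uses products of products, and we do not know whether it holds for $K_{n,2}$ with some fixed $n$. Third, the sets in Theorem 3.6 have dimension five, and we do not know whether a convex semialgebraic set of smaller dimension can require linear relaxations of size $\epsilon^{-\Omega(1)}$.

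## References

[1] Baldi, L. and L. Slot, "Degree bounds for Putinar's Positivstellensatz on the hypercube," *SIAM Journal on Applied Algebra and Geometry* **8** (2024) 1–25.

[2] Beach, B., R. Hildebrand and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *Journal of Global Optimization* **84** (2022) 869–912.

[3] Ben-Tal, A. and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research* **26** (2001) 193–205.

[4] Briët, J., D. Dadush and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Mathematical Programming* **153** (2015) 179–199.

[5] Choi, M.D. and T.Y. Lam, "Extremal positive semidefinite forms," *Mathematische Annalen* **231** (1977) 1–18.

[6] Deza, M.M. and M. Laurent, *Geometry of Cuts and Metrics* (Springer, Berlin, 1997).

[7] Fawzi, H., "On representing the positive semidefinite cone using the second-order cone," *Mathematical Programming* **175** (2019) 109–118.

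[8] Fawzi, H., "On polyhedral approximations of the positive semidefinite cone," *Mathematics of Operations Research* **46** (2021) 1479–1489.

[9] Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *Journal of the ACM* **62** (2015) Article 17.

[10] Fiorini, S., T. Rothvoß and H.R. Tiwary, "Extended formulations for polygons," *Discrete and Computational Geometry* **48** (2012) 658–668.

[11] Gouveia, J., P.A. Parrilo and R.R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research* **38** (2013) 248–264.

[12] Grigoriev, D., "Complexity of Positivstellensatz proofs for the knapsack," *Computational Complexity* **10** (2001) 139–154.

[13] Hatami, H., K. Hosseini and S. Lovett, "Sign rank vs discrepancy," *Proceedings of the 35th Computational Complexity Conference* (2020).

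[14] Hillestad, R.J. and S.E. Jacobsen, "Reverse convex programming," *Applied Mathematics and Optimization* **6** (1980) 63–78.

[15] Konno, H., P.T. Thach and H. Tuy, *Optimization on Low Rank Nonconvex Structures* (Kluwer Academic Publishers, Dordrecht, 1997).

[16] Kuno, T., H. Konno and A. Irie, "A deterministic approach to linear programs with several additional multiplicative constraints," ISE-TR-97-144, Institute of Information Sciences and Electronics, University of Tsukuba (1997).

[17] Kwan, M., L. Sauermann and Y. Zhao, "Extension complexity of low-dimensional polytopes," *Transactions of the American Mathematical Society* **375** (2022) 4209–4250.

[18] Lee, J.R., P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015) 567–576.

[19] Natterer, F., *The Mathematics of Computerized Tomography* (Teubner, Stuttgart, 1986).

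[20] Rothvoß, T., "The matching polytope has exponential extension complexity," *Journal of the ACM* **64** (2017) Article 41.

[21] Scheiderer, C., "Spectrahedral shadows," *SIAM Journal on Applied Algebra and Geometry* **2** (2018) 26–44.

[22] Yannakakis, M., "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences* **43** (1991) 441–466.

[23] "Virtual extended formulations from efficient optimization," preprint, arXiv:2612.21167 (2026).
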